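# Classifying Path Checking for the Operator Fragments of LTL under Synchronous Team Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Krebs, Meier, Virtema, and Zimmermann proved that path checking for Linear Temporal Logic under synchronous team semantics is PSPACE-complete. We classify this problem for all 128 fragments given by a subset of the operators ∧, ∨, X, F, G, U, R, with negation on propositions only. Every fragment is in P or is complete for NP, $\Pi_2^p$, or PSPACE, and four propositions suffice for all lower bounds. In particular, the problem remains PSPACE-complete without the splitjunction ∨, even over a single proposition. Until alone is $\Pi_2^p$-complete, whereas release alone is in P. For the splitjunction-free fragments, the same classification holds for model checking Kripke structures. Finally, path checking a fixed formula lies in the polynomial hierarchy, and for every $d\ge2$ it can be complete for $\Sigma_d^p$ or for $\Pi_d^p$.

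## 1 Introduction

Many requirements on a system relate its executions to each other. One example is that all executions reach a checkpoint at the same moment. Clarkson and Schneider [3] call such requirements *hyperproperties*. The most basic algorithmic task for a logic of hyperproperties is to evaluate a formula on finitely many given executions. This task is called *path checking*.

**Team Semantics.** Krebs, Meier, Virtema, and Zimmermann [5] express hyperproperties by evaluating Linear Temporal Logic (LTL) on *teams*, that is, sets of traces. In their synchronous semantics all traces share one clock, and a disjunction, called a *splitjunction*, distributes the traces between its two arguments. Their main theorem states that path checking is PSPACE-complete. The reduction uses the operators ∧, ∨, X, F, U and a growing number of propositions. It stores a truth assignment in the current subteam, and so depends on splitting.

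They also place model checking of splitjunction-free formulas in PSPACE. The extended version of their paper [6, Fig. 1] gives no matching lower bound, and lists path checking for this fragment as open. Lück [8] and Virtema et al. [13] have shown that model checking is undecidable for several extensions of the logic.

**Single Traces and Synchronisation.** On a single trace, path checking lies in $\mathrm{AC}^1(\mathrm{logDCFL})\subseteq\mathrm P$ [7]. It becomes PSPACE-complete if the trace is compressed by a grammar [9]. Chatterjee and Doyen [1] show that it is NP-complete to decide whether all paths of a Kripke structure satisfy a proposition at a common time. Their proof uses the encoding of assignments by residues modulo primes due to Stockmeyer and Meyer [11]. Nguyen and Pak [10] use such residues, with several integer variables, to reach higher levels of the polynomial hierarchy.

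**Our Contribution.** We strengthen the main theorem of [5] to a classification of all operator sets $O$ (Theorem 10). The first applicable row of the following table gives the complexity.

| Condition on $O$ | Path checking | Fragments |
|---|---|---|
| contains {U,∧}, {U,R}, {U,∨}, {R,∨}, or {F,G,∨} | PSPACE-complete | 76 |
| contains U | $\Pi_2^p$-complete | 8 |
| contains F | NP-complete | 20 |
| otherwise | in P | 24 |

All lower bounds use at most four propositions. The proofs show that PSPACE-hardness has two independent causes. With splitjunction, it occurs on traces that are eventually constant. Without splitjunction, it comes from the exponential common period of the traces, and one proposition suffices if X is available. The second result settles the open path checking case of [6]. It also shows that the model checking algorithm of [5] has a matching lower bound (Theorem 11). In Section 5 we study fixed formulas.

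Our main tool is a variant of the Stockmeyer–Meyer encoding that preserves the lexicographic order of assignments. With it, a team of short traces lists the assignments in the order in which a quantified Boolean formula is evaluated. Evaluating such a formula along a long, succinctly given word is an idea from [9]. Coding many propositions by blocks of positions is also a standard technique, see [4].

## 2 Preliminaries

Intervals are intervals of $\mathbb N$. Propositions come from a countably infinite set AP. Our upper bounds allow any number of them.

**Computational Complexity.** Hardness refers to polynomial-time many-one reductions. In a 3CNF or 3DNF, clauses and terms have at most three literals. Deciding the truth of a quantified Boolean formula (qBf) with a 3CNF matrix is PSPACE-complete [11].

Fix $d$ alternating quantifier blocks, and take the matrix in 3CNF if the last block is existential and in 3DNF otherwise. Then truth is $\Sigma_d^p$-complete if the first block is existential, and $\Pi_d^p$-complete otherwise [14].

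**Traces.** A *trace* is an element of $(2^{\mathrm{AP}})^\omega$, and a *team* is a set of traces. A *team encoding* is a finite set of explicitly written pairs $(t_0,t_1)$ of finite words with $t_1$ non-empty. The pair stands for $t_0t_1^\omega$, and we identify an encoding with its team. For a non-empty encoding, let

$$s=\max|t_0|,\qquad \lambda=\operatorname{lcm}|t_1|,\qquad \kappa=\max(|t_0|+|t_1|).$$

The number $\kappa$ is at most the input size, and $\lambda$ has polynomially many bits.

**Team Semantics for LTL.** For $O\subseteq\{\land,\lor,\mathsf X,\mathsf F,\mathsf G,\mathsf U,\mathsf R\}$, an *$O$-formula* is built from literals $p,\neg p$ with the operators in $O$. Its size is that of its syntax tree. We use the synchronous semantics of [5], written with an explicit position as in [13].

- $T,i\models\ell$, for a literal $\ell$, if $t(i)$ satisfies $\ell$ for all $t\in T$.
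- $T,i\models\psi\land\varphi$ if $T,i\models\psi$ and $T,i\models\varphi$.
- $T,i\models\psi\lor\varphi$ if $T=T_1\cup T_2$ for some $T_1,T_2$ with $T_1,i\models\psi$ and $T_2,i\models\varphi$.
- $T,i\models\mathsf X\varphi$ if $T,i+1\models\varphi$.
- $T,i\models\mathsf F\varphi$ if $T,k\models\varphi$ for some $k\ge i$.
- $T,i\models\mathsf G\varphi$ if $T,k\models\varphi$ for all $k\ge i$.
- $T,i\models\psi\,\mathsf U\,\varphi$ if for some $k\ge i$ we have $T,k\models\varphi$ and $T,k'\models\psi$ for all $k'\in[i,k)$.
- $T,i\models\psi\,\mathsf R\,\varphi$ if for all $k\ge i$ we have $T,k\models\varphi$ or $T,k'\models\psi$ for some $k'\in[i,k)$.

We write $T\models\varphi$ for $T,0\models\varphi$. A Kripke structure $\mathcal K$ is finite, has one initial world, and has a left-total transition relation. Its traces form the team $T(\mathcal K)$.

> **Problem:** TPC($O$), team path checking.
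> **Input:** An $O$-formula $\varphi$ and a team encoding $T$.
> **Question:** $T\models\varphi$?

> **Problem:** TMC($O$), team model checking.
> **Input:** An $O$-formula $\varphi$ and a Kripke structure $\mathcal K$.
> **Question:** $T(\mathcal K)\models\varphi$?

## 3 Basic Properties

We use four facts from [5]. The empty team satisfies every formula. Satisfaction is downwards closed, that is, inherited by subteams. On singleton teams the semantics is the classical one. Finally, TPC($O$) is in PSPACE for every $O$.

From now on, input teams are non-empty. When $T$ is understood, $\varphi$ *holds at* $i$ if $T,i\models\varphi$, and *fails at* $i$ otherwise. It *holds on* an interval if it holds at every position of the interval. It *fails on* the interval if it fails at every position.

Every subteam of an encoded team satisfies the same formulas at $k$ and at $k+\lambda$, provided $k\ge s$. Hence:

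> **(P)** If a formula holds at some $k\ge i$, then the least such $k$ is below $i+s+\lambda$. The same is true for "fails".

The truth of a literal at a position given in binary can be decided in polynomial time. The next two lemmas concern an encoded team. The first extends an observation made for propositions in [1].

**Lemma 1.** *If a {∧,X,G,R}-formula holds on $[i,i+\kappa)$, then it holds on $[i,\infty)$.*

*Proof.* We use induction on the formula, for all $i$ at once. Every letter that occurs in a trace from position $i$ on occurs in $[i,i+\kappa)$. This proves the claim for literals. The cases ∧ and X follow from the induction hypothesis, and G is immediate. If $\psi\,\mathsf R\,\varphi$ holds on $[i,i+\kappa)$, then so does $\varphi$. Thus $\varphi$ holds on $[i,\infty)$, and so does $\psi\,\mathsf R\,\varphi$. ∎

**Lemma 2.** *Let $I=[i,j]$ with $i\le j$, or let $I=[i,\infty)$.*

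1. *$\mathsf G\varphi$ holds on $I$ iff $\varphi$ holds on $[i,\infty)$.*
2. *For finite $I$, $\mathsf F\varphi$ holds on $I$ iff $\varphi$ holds at some $k\ge j$. For infinite $I$, it holds on $I$ iff $\varphi$ holds at some $k\ge s$.*
3. *$\psi\,\mathsf R\,\varphi$ holds on $I$ iff either $\varphi$ holds on $[i,\infty)$, or $I$ is finite and there is $k\ge j$ such that $\psi$ holds at $k$ and $\varphi$ holds on $[i,k]$.*

*The statements remain true if "holds" is replaced by "fails", and G, F, R by F, G, U, respectively.*

*Proof.* Item 1 and the finite case of item 2 are immediate. For infinite $I$, both sides of item 2 say that $\varphi$ holds infinitely often, by periodicity.

In item 3, either alternative clearly suffices. Conversely, if $\psi\,\mathsf R\,\varphi$ holds on $I$, then so does $\varphi$. This settles the infinite case. In the finite case, the truth of $\psi\,\mathsf R\,\varphi$ at $j$ means that $\varphi$ holds from $j$ on, either forever or up to and including a position where $\psi$ holds.

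Negating the semantic clauses for F, G, U gives the clauses for G, F, R with "fails" in place of "holds". So the same argument proves the last assertion. ∎

## 4 Classification of Decision Problems

### 4.1 Lower Bounds

A *periodic set* is a union of residue classes of $\mathbb N$ modulo some $\pi$, given by a bit string of length $\pi$. A *system* is a finite list of periodic sets, and denotes their intersection.

**Lemma 3.** *For every $n\ge1$ there are a number $M$ and a map $\mathrm{pos}\colon\{0,1\}^n\to[0,M)$ with the following properties.*

1. *The map is strictly increasing for the lexicographic order, and $\mathrm{pos}(0\cdots0)=0$.*
2. *Given $n$ in unary and a 3CNF $\chi$ over $x_1,\dots,x_n$, one can compute in polynomial time a system, with at least one member, that denotes*
$$[\![\chi]\!]=\{\mathrm{pos}(\alpha)+jM\mid\alpha\models\chi,\ j\in\mathbb N\}.$$

*Proof.* The first $2n^2$ odd primes have polynomial magnitude. Divide them into $n$ groups of $2n$ primes. Let $P_i>4^n$ be the product of group $i$, and let $M=P_1\cdots P_n$. Let $g_i$ be the largest power of two with $g_i\le P_i/4^i$. Define

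$$N_i=g_i\,\frac M{P_i},\qquad \mathrm{pos}(\alpha)=\sum_{i=1}^n\alpha_iN_i .$$

Then $M/(2\cdot4^i)<N_i\le M/4^i$. Therefore $\sum_iN_i<M$, and

$$\sum_{j>i}N_j<\frac M{3\cdot4^i}<N_i .$$

This proves item 1.

Let $r$ be a prime of group $i$. It divides $N_j$ for all $j\ne i$. It does not divide $N_i$, because it is odd and does not divide $M/P_i$. In particular, $\mathrm{pos}(\alpha)\equiv\alpha_iN_i\pmod r$.

Choose a prime $r_i$ in each group $i$. For every other prime $r$ of that group, put the set

$$\{k\mid k\equiv0\ \text{ or }\ k\equiv N_i\pmod{r\,r_i}\}$$

into the system. Every number $\mathrm{pos}(\alpha)+jM$ lies in all these sets. Conversely, let $k$ lie in all of them, and set $\alpha_i=1$ iff $r_i\nmid k$. The residue of $k$ modulo $r_i$ selects the same alternative in every set of group $i$. Hence $k\equiv\alpha_iN_i$ modulo every prime of that group. The Chinese remainder theorem gives $k\equiv\mathrm{pos}(\alpha)\pmod M$.

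Finally, for each clause of $\chi$, add the set of those $k$ that satisfy the clause when $x_i$ is read as $r_i\nmid k$. Every period used is a product of at most three of our primes, and the $N_i$ have polynomially many bits. So the system is computable in polynomial time. ∎

We turn systems into teams as follows. Given a length $L$, call position $kL+\sigma$, where $0\le\sigma<L$, *slot $\sigma$ of frame $k$*. A *layout* over finitely many propositions assigns to each proposition $r$ and slot $\sigma$ either the value *off* or a system. The empty list denotes $\mathbb N$ and is called *on*.

The team of a layout contains a *base trace*, which has $r$ in slot $\sigma$ of every frame unless $(r,\sigma)$ is off. For each periodic set $B$ in the system of a pair $(r,\sigma)$, it contains one more trace. This is the base trace with $r$ removed from slot $\sigma$ of all frames $k\notin B$. The team has an encoding of polynomial size, and it satisfies:

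> **(L)** At slot $\sigma$ of frame $k$, the literal $r$ holds iff $(r,\sigma)$ has a system and $k$ lies in its intersection. The literal $\neg r$ holds iff $(r,\sigma)$ is off.

The first lower bound is essentially known [1, 11]. We include it in the form that we need.

**Lemma 4.** *Path checking the fixed formula $\mathsf Fp$ is NP-hard.*

*Proof.* Given a 3CNF $\chi$, use two slots. Let $p$ be off in slot 0 and have the system $[\![\chi]\!]$ in slot 1. The team satisfies $\mathsf Fp$ iff $\chi$ is satisfiable. ∎

**Lemma 5.** *TPC({U}) is $\Pi_2^p$-hard, already for a fixed formula over four propositions.*

*Proof.* The formula is $\eta\,\mathsf U\,e$, where

$$\mu=\bigl(\neg q\,\mathsf U\,(q\,\mathsf U\,p)\bigr)\,\mathsf U\,q,\qquad \eta=\mu\,\mathsf U\,\bigl(\neg q\,\mathsf U\,(\mu\,\mathsf U\,a)\bigr).$$

Let $\forall Y\exists Z\,\chi$ be given, with $\chi$ in 3CNF. Apply Lemma 3 with the variables of $Y$ ordered before those of $Z$. Let $B_1,\dots,B_f$ be the system for $S=[\![\bigwedge_{z\in Z}\neg z]\!]$, and let $E=[\![\bigwedge_{x\in Y\cup Z}x]\!]$. Use the following layout with slots $0,\dots,f$, in which all unspecified entries are off.

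- The proposition $q$ is on in slots $1,\dots,f$.
- In slot $\sigma\ge1$, the proposition $p$ has the one-element system $\mathbb N\setminus B_\sigma$.
- In slot 1, the proposition $a$ has the system $[\![\chi]\!]$, and $e$ has the system $E$.

A *marker* is slot 0 of a frame in $S$. We first show that $\mu$ fails exactly at the markers. Outside slot 0, it holds because $q$ does. At slot 0 of frame $k$, the literal $q$ fails, and it holds one step later. So $\mu$ holds there iff $\neg q\,\mathsf U\,(q\,\mathsf U\,p)$ does. Since $p$ and $q$ both fail in every slot 0, this happens iff $p$ holds somewhere in frame $k$. By (L), that is equivalent to $k\notin S$.

The *gap* of a marker consists of the positions strictly between it and the next marker. Consider the marker in frame $\mathrm{pos}(\beta0\cdots0)+jM$, where $\beta$ is an assignment to $Y$. By Lemma 3, slot 1 of frame $\mathrm{pos}(\alpha)+j'M$ lies in its gap iff $j'=j$ and $\alpha$ extends $\beta$. Thus $a$ holds somewhere in the gap iff $\beta$ extends to a model of $\chi$.

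Suppose that the qBf is true, and take any position $i$. Let $u\ge i$ be the first marker from $i$ on, and let $v$ be a position in its gap where $a$ holds. Then $\mu$ holds on $[i,u)$, the literal $\neg q$ holds at $u$, and $\mu$ holds on $(u,v)$. Hence $\eta$ holds at $i$. As $e$ holds somewhere, $\eta\,\mathsf U\,e$ holds at 0.

Suppose instead that some $\beta$ has no satisfying extension. Let $u$ be the marker in frame $\mathrm{pos}(\beta0\cdots0)$. The formula $\mu$ fails at $u$, and $\neg q$ fails at $u+1$. So $\eta$ can hold at $u$ only if $\mu\,\mathsf U\,a$ holds at $u$ or at $u+1$. This is impossible: $\mu$ fails at the next marker, and $a$ fails from $u$ up to and including that marker. Thus $\eta$ fails at $u$. The literal $e$ first holds at slot 1 of frame $\mathrm{pos}(1\cdots1)$, which comes after $u$. Hence $\eta\,\mathsf U\,e$ fails at 0. ∎

Adding ∧ or R allows a team to simulate classical formulas built from ∧, ∨, and U, without ever being split.

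**Lemma 6.** *Let $O$ be {U,∧} or {U,R}. Let $\theta$ be built from atoms $a_1,\dots,a_h$ with ∧, ∨, and U. Let each of $A_1,\dots,A_h\subseteq\mathbb N$ be given as a union of one or more systems, and let $w$ be the trace in which $a_j$ occurs exactly at the positions in $A_j$.*

*One can compute in polynomial time an $O$-formula $\theta^*$ and a team $T$, both over two propositions, such that $T\models\theta^*$ iff $w$ satisfies $\theta$ classically. If X is added to $O$, one proposition suffices.*

*Proof.* A frame begins with a slot called the *head*. Then, for $j=1,\dots,h$, it has a *block* followed by one *separator* slot. Block $j$ has one slot for each system of $A_j$. The layout is:

| | head | slot of a block | separator |
|---|---|---|---|
| $q$ | on | off | on |
| $p$ | off | the system of the slot | on |

Thus $k\in A_j$ iff $p$ holds somewhere in block $j$ of frame $k$. Put $m=\neg p$ and $\nu=\neg q\,\mathsf U\,p$. By (L), $m$ holds exactly at the heads, and $\nu$ holds exactly at the other positions.

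For $\ell\in\{q,\neg q,m\}$, let $\langle\ell\rangle\psi$ stand for $\ell\,\mathsf U\,(\ell\land\psi)$ or for $\psi\,\mathsf R\,\ell$, whichever is available in $O$. Each of these literals fails infinitely often. So both formulas hold at $i$ iff there is $k\ge i$ such that $\psi$ holds at $k$ and $\ell$ holds on $[i,k]$. Define

$$\mathrm{lo}(\psi)=\langle m\rangle\psi,\qquad \mathrm{hi}(\psi)=\psi\,\mathsf U\,\nu .$$

No two heads are adjacent, so both formulas agree with $\psi$ at the heads. At all other positions, $\mathrm{lo}(\psi)$ fails and $\mathrm{hi}(\psi)$ holds. Further, define

$$\mathrm{blk}(\psi)=q\,\mathsf U\,\langle\neg q\rangle\psi,\qquad \mathrm{nxt}(\psi)=\mathrm{blk}\bigl(\neg q\,\mathsf U\,\langle q\rangle\psi\bigr).$$

At the position just before block $j$, the formula $\mathrm{blk}(\psi)$ holds iff $\psi$ holds somewhere in that block. If $j<h$, then $\mathrm{nxt}(\psi)$ holds there iff $\psi$ holds just before block $j+1$.

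The translation is

$$\begin{aligned}
a_j^*&=\mathrm{nxt}^{\,j-1}(\mathrm{blk}(p)),\\
(\theta_1\,\mathsf U\,\theta_2)^*&=\mathrm{hi}(\theta_1^*)\,\mathsf U\,\mathrm{lo}(\theta_2^*),\\
(\theta_1\lor\theta_2)^*&=\theta_1^*\,\mathsf U\,\mathrm{hi}(\theta_2^*),\\
(\theta_1\land\theta_2)^*&=\theta_1^*\land\theta_2^*\quad\text{or}\quad\theta_1^*\,\mathsf R\,\mathrm{lo}(\theta_2^*),\ \text{ depending on }O.
\end{aligned}$$

No subformula is duplicated, so $\theta^*$ has polynomial size.

We show by induction that $\theta^*$ holds at the head of frame $k$ iff $\theta$ is true at position $k$ of $w$. Atoms were treated above. In the case of U, positions other than heads satisfy the left argument and violate the right one, so only heads matter. In the case of ∨, the formula $\mathrm{hi}(\theta_2^*)$ holds one step after the head. Hence the translation holds at the head iff $\theta_2^*$ or $\theta_1^*$ does. In the case of ∧, the formula $\mathrm{lo}(\theta_2^*)$ fails one step after the head. Hence the release formula holds at the head iff both $\theta_2^*$ and $\theta_1^*$ do.

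Now let X be available. Replace each atom by a disjunction of new atoms, one for each of its systems. Add an unused first atom with the one-element system $\emptyset$. Every block then has exactly one slot. Drop $q$, and redefine

$$a_j^*=\mathsf X^{2j-1}p,\qquad \nu=(\mathsf Xp)\,\mathsf U\,p .$$

The formula $\nu$ still holds at all blocks and separators. It fails at the heads, because $p$ fails both there and in the first block. By (L), $m$ still holds exactly at the heads. The rest of the proof is unchanged. ∎

**Lemma 7.** *TPC({U,∧}) and TPC({U,R}) are PSPACE-hard over two propositions. TPC({U,∧,X}) and TPC({U,R,X}) are PSPACE-hard over one proposition.*

*Proof.* Consider a qBf $Q_1Y_1\cdots Q_dY_d\,\chi$ with $\chi$ in 3CNF or 3DNF. Apply Lemma 3 to the variables in the order $Y_1,\dots,Y_d,z$, where $z$ is new. For $0\le j\le d$, let $V_j=Y_{j+1}\cup\dots\cup Y_d\cup\{z\}$ and

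$$S_j=[\![\textstyle\bigwedge_{x\in V_j}\neg x]\!],\qquad E_j=[\![\textstyle\bigwedge_{x\in V_j}x]\!].$$

Let $C=[\![\chi]\!]$ if $\chi$ is in 3CNF. Otherwise, let $C$ be the complement of $[\![\neg\chi]\!]$. The complement of a system is a union of one-element systems. So $C$, the sets $S_j$ and $E_j$, and their complements $\overline{S}_j$ and $\overline{E}_j$ can all serve as atoms in Lemma 6. Define classical formulas by $\theta_d=C$ and

$$\theta_{j-1}=\begin{cases}\overline{E}_{j-1}\ \mathsf U\ (S_j\land\theta_j)&\text{if }Q_j=\exists,\\[2pt](\overline{S}_j\lor\theta_j)\ \mathsf U\ E_{j-1}&\text{if }Q_j=\forall.\end{cases}$$

We claim that, for every assignment $\beta$ to $Y_1,\dots,Y_j$, the formula $\theta_j$ is true at $\mathrm{pos}(\beta0\cdots0)$ iff $\beta\models Q_{j+1}Y_{j+1}\cdots Q_dY_d\,\chi$. For $j=d$, this is the definition of $C$.

For the step from $j$ to $j-1$, let $\beta$ assign $Y_1,\dots,Y_{j-1}$. Put $u=\mathrm{pos}(\beta0\cdots0)$ and $v=\mathrm{pos}(\beta1\cdots1)$. Since pos preserves the order, its values in $[u,v]$ come exactly from the extensions of $\beta$. So $v$ is the only element of $E_{j-1}$ in $[u,v]$. The elements of $S_j$ in $[u,v]$ are the numbers $\mathrm{pos}(\beta\gamma0\cdots0)$, where $\gamma$ assigns $Y_j$. Because of $z$, they are all smaller than $v$.

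Consequently, $\theta_{j-1}$ is true at $u$ iff $\theta_j$ is true at some of these numbers (for $Q_j=\exists$) or at all of them (for $Q_j=\forall$). This proves the claim.

Thus $\theta_0$ is true at position 0 iff the qBf is true. Its size is linear in $d$, and Lemma 6 completes the reduction. ∎

The remaining lower bounds use splitjunction. As in [5], a disjunct $\mathsf Fc$ makes an existential choice. We identify the quantified variable by the current time, so that variables need no propositions of their own.

**Lemma 8.** *TPC({F,G,∨}), TPC({U,∨}), and TPC({R,∨}) are PSPACE-hard over four propositions, even if all traces are eventually constant.*

*Proof.* Consider $\exists x_1\forall y_1\cdots\exists x_n\forall y_n\,\chi$ with $\chi$ in CNF. Add the valid clauses $x_i\lor\neg x_i$, called *guards*, to $\chi$. Assign the positions $4i-3,\dots,4i$ to the literals $x_i,\neg x_i,y_i,\neg y_i$, in this order. For each clause $D$, the team $T$ contains the following trace over $\{b_0,b_1,c,e\}$.

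- It has $c$ exactly at the positions of those literals $x_i,\neg x_i$ that occur in $D$.
- It has $e$ exactly at the positions after $4n$.
- It has $b_0$ and $b_1$ everywhere, except that $b_{i\bmod2}$ is missing at the positions of those literals $y_i,\neg y_i$ that do not occur in $D$.

Define

$$\psi_{n+1}=e,\qquad \psi_i=\mathsf Fc\ \lor\ \mathsf G\bigl(b_{i\bmod2}\lor\psi_{i+1}\bigr).$$

By downwards closure, it is never harmful to give the disjuncts $\mathsf Fc$ and $b_{i\bmod 2}$ all traces that satisfy the literal at the chosen position. So $T\models\psi_1$ iff Verifier wins the following game, which starts with team $T$ at time 0. Round $i=1,\dots,n$ has two moves.

1. Verifier picks a position not before the current time and deletes the traces that have $c$ there. The time does not change.
2. Falsifier picks a new time, not before the current one, and deletes the traces that have $b_{i\bmod2}$ there.

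Verifier wins if the final team satisfies $e$ at the final time. A move of Falsifier beyond $4n$ deletes all traces. So Verifier wins iff no trace survives.

Call Falsifier *honest* if he picks the position of $y_i$ or $\neg y_i$ in every round $i$. If some trace survives, then in round $i$ he picked the position of $y_{j_i}$ or $\neg y_{j_i}$ for some $j_i\equiv i\pmod2$. Time does not decrease, so $1\le j_1<\dots<j_n\le n$. Hence Falsifier can win only by being honest.

Suppose that the qBf is true. As long as Falsifier plays honestly, Verifier picks in round $i$ the position of the literal $x_i$ or $\neg x_i$ prescribed by a winning strategy for the qBf. This move is legal. If Falsifier stays honest, every clause contains a chosen literal, and all traces are deleted. So Verifier wins in any case.

Suppose that the qBf is false. Falsifier plays honestly, and follows a winning strategy for the qBf as long as Verifier picks the position of $x_i$ or $\neg x_i$ in each round $i$. The trace of guard $i$ can then be deleted only by Verifier, only at the position of $x_i$ or $\neg x_i$, and only in the first $i$ rounds. By induction on $i$, deleting all guards forces her to use round $i$ for guard $i$. But then the chosen literals falsify some clause, and its trace survives. This proves the claim for {F,G,∨}.

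On every non-empty subteam of $T$, the literal $e$ holds exactly after position $4n$, and $\neg e$ holds exactly up to $4n$. After $4n$, the literal $c$ fails, and every formula $\xi=b_{i\bmod2}\lor\psi$ holds. Therefore, on all subteams and at all positions,

$$\mathsf Fc\ \equiv\ \neg e\,\mathsf U\,c\ \equiv\ c\,\mathsf R\,\neg e,\qquad \mathsf G\xi\ \equiv\ \xi\,\mathsf U\,e\ \equiv\ e\,\mathsf R\,\xi .$$

These replacements give the other two claims. ∎

### 4.2 Upper Bounds

**Lemma 9.**

1. *TPC({∧,∨,X,G}) and TPC({∧,X,G,R}) are in P.*
2. *TPC({∧,∨,X,F}) and TPC({∧,X,F,G,R}) are in NP.*
3. *TPC({X,F,G,U}) is in $\Pi_2^p$.*

*Proof.* 1. By induction, a team satisfies a {∧,∨,X,G}-formula iff each of its traces does. For ∨, split the traces according to the disjunct that they satisfy. Classical path checking therefore suffices.

For {∧,X,G,R}, we use Lemma 1. The formula $\mathsf G\varphi$ holds at $i$ iff $\varphi$ holds on $[i,i+\kappa)$. The formula $\psi\,\mathsf R\,\varphi$ holds at $i$ iff either the same condition is met, or there is $k\in[i,i+\kappa)$ such that $\psi$ holds at $k$ and $\varphi$ holds on $[i,k]$. So a subformula at depth $j$ of the syntax tree is needed only at positions up to $j\kappa$. These polynomially many values can be computed bottom-up.

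2. For {∧,∨,X,F}, traverse the formula from the root. Guess a split at each ∨ and a position at each F. Each occurrence of a subformula receives one subteam and one position. By (P), the positions need only polynomially many bits. It remains to check the literals.

For {∧,X,F,G,R}, we instead process claims of the form "$\varphi$ holds on $I$". We start with the input formula and $I=[0,0]$. A conjunction passes $I$ to both arguments, and X shifts $I$ by one. For G, F, and R we apply Lemma 2, guessing the alternative and the number $k$ where needed.

Each occurrence of a subformula receives at most one claim. We may always take the least suitable $k$. By (P), the largest finite endpoint then grows by at most $s+\lambda$ per level, so endpoints have polynomially many bits. By Lemma 1, a claim about a literal can be checked on the first $\kappa$ positions of its interval, or on the whole interval if it is shorter. This is an NP algorithm.

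3. We decide the complement in the same way, using claims "$\varphi$ fails on $I$" and the last assertion of Lemma 2. This leaves polynomially many claims about literals. By (P), a false claim of this kind is refuted by a position of $I$ with polynomially many bits at which the literal holds. An NP oracle therefore decides these claims, and the complement lies in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. ∎

We can now state the classification.

**Theorem 10.** *Let $O$ be a subset of {∧,∨,X,F,G,U,R}.*

1. *If $O$ contains one of the sets {U,∧}, {U,R}, {U,∨}, {R,∨}, {F,G,∨}, then TPC($O$) is PSPACE-complete.*
2. *Otherwise, if $\mathsf U\in O$, then TPC($O$) is $\Pi_2^p$-complete.*
3. *Otherwise, if $\mathsf F\in O$, then TPC($O$) is NP-complete.*
4. *Otherwise, TPC($O$) is in P.*

*All lower bounds hold over four propositions. Path checking of splitjunction-free formulas is PSPACE-complete over a single proposition.*

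*Proof.* Lemmas 4, 5, 7, and 8 give the lower bounds, and membership in PSPACE is from [5]. In case 2, $O$ is contained in {X,F,G,U}. In case 3, it is contained in {∧,∨,X,F} if ${\lor}\in O$, and in {∧,X,F,G,R} if not. In case 4, it is contained in {∧,∨,X,G} if ${\lor}\in O$, and in {∧,X,G,R} if not. Lemma 9 covers these five sets. ∎

### 4.3 Model Checking

We use the theorem of Chrobak [2] and Martinez, in the corrected form due to To [12]. Given a unary nondeterministic finite automaton, one can compute in polynomial time a representation of the set of accepted lengths as a finite union of progressions $u+v\mathbb N$. The numbers $u,v\ge0$ are polynomially bounded in the number of states.

**Theorem 11.** *If ${\lor}\notin O$, then TMC($O$) has the complexity that Theorem 10 states for TPC($O$). In particular, model checking of splitjunction-free formulas is PSPACE-complete, even over a single proposition.*

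*Proof.* In the layouts of Lemmas 4 to 7, every proposition is on or off in slot 0. So all traces of the team share their first letter. Take an initial world with this letter and attach a lasso for the remainder of each trace. The resulting Kripke structure has exactly the given team, and the lower bounds transfer.

For the upper bounds, we reduce TMC($O$) to TPC($O$). For each literal $\ell$ over the propositions of the input, let $D_\ell$ be the set of positions at which $\ell$ fails in $T(\mathcal K)$. As the transition relation is left-total, $D_\ell$ consists of the lengths of the paths from the initial world to a world violating $\ell$. Compute $D_\ell$ as a union of progressions.

Choose a trace $t\in T(\mathcal K)$ given by a simple lasso. Let $T$ contain $t$ and, for each $\ell$ and each progression of $D_\ell$, the trace obtained from $t$ by making $\ell$ false on that progression. This team has an encoding of polynomial size.

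Every literal $\ell$ fails in $T$ at all positions of $D_\ell$. It fails nowhere else, since each violation either comes from $t$ or was introduced within $D_\ell$. The truth of a splitjunction-free formula depends only on the positions at which the literals hold. Hence $T$ and $T(\mathcal K)$ agree on the input formula. ∎

## 5 Extensions

We extend the analysis in two directions. First we fix the formula, so that the team is the only input.

**Theorem 12.** *Path checking any fixed formula is in the polynomial hierarchy. For every $d\ge2$, there are fixed splitjunction-free formulas over three propositions whose path checking problems are $\Sigma_d^p$-complete and $\Pi_d^p$-complete, respectively.*

*Proof.* Unfolding the semantics of a fixed formula gives a fixed number of quantifiers over subteams and positions. By (P), positions with polynomially many bits suffice. This proves the first statement.

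Fix an alternating prefix $Q_1,\dots,Q_d$. The formula $\theta_0$ of Lemma 7, read as a formula in $h=2d+1$ atoms, depends only on this prefix. Translate it as in Lemma 6 with $O$ = {U,∧}, with one change: $m$ is now a third proposition, on at the heads and off elsewhere, and $\nu=\neg m$. Put

$$\tau_{h+1}=m,\qquad \tau_j=\neg q\land\bigl((\neg q\land\neg m)\,\mathsf U\,(q\land\neg m\land\mathsf X\tau_{j+1})\bigr),$$

$$\rho=m\land\mathsf G\bigl((q\land\mathsf X\tau_1)\,\mathsf U\,\neg m\bigr).$$

A non-empty team satisfies $\rho$ iff its traces agree everywhere on $m$ and $q$, and these two propositions divide time into frames. Each frame consists of a head and $h$ non-empty blocks with their separators, though block lengths may vary between frames. The teams of our reduction have this form. So path checking $\rho\land\theta_0^*$ is $\Sigma_d^p$-hard if $Q_1=\exists$, and $\Pi_d^p$-hard if $Q_1=\forall$.

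For membership, consider an arbitrary input team. Any two of its traces have a common period of at most $\kappa^2$ from position $\kappa$ on. So we can decide $\rho$ in polynomial time, by checking agreement on $m,q$ and evaluating $\rho$ on one trace.

Suppose that $\rho$ holds. Call atom $j$ true in a frame if $p$ holds somewhere in its $j$-th block. The induction in Lemma 6 does not use the lengths of the blocks. Hence $\theta_0^*$ holds iff $\theta_0$ is classically true on the sequence of frames. Represent a frame by the position of its head in binary. By Lemma 1, applied to $\neg q$, every block is shorter than $\kappa$. So atoms can be evaluated in polynomial time.

The truth of $\alpha\,\mathsf U\,\beta$ at a head $u$ has two equivalent forms:

$$\exists v\,\bigl(\beta(v)\text{ and }\forall v'<v\ \alpha(v')\bigr),\tag{1}$$

$$\bigl(\exists v\,\beta(v)\bigr)\text{ and }\forall v'\,\bigl(\alpha(v')\text{ or }\exists v\le v'\ \beta(v)\bigr).\tag{2}$$

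By (P), the variables may be restricted to the heads in $[u,u+s+\lambda)$. The two forms place the evaluation of $\theta_{d-1}$ in $\Sigma_2^p\cap\Pi_2^p$.

Let $2\le i\le d$, and suppose that evaluating $\theta_{d-i+1}$ is in $\Sigma_i^p\cap\Pi_i^p$. If $Q_{d-i+1}=\exists$, the left argument of $\theta_{d-i}$ is an atom, and (1) places $\theta_{d-i}$ in $\Sigma_i^p$. Otherwise its right argument is an atom, and (2) places it in $\Pi_i^p$. Both classes lie in $\Sigma_{i+1}^p\cap\Pi_{i+1}^p$, so the induction continues. The case $i=d$ gives the required bound. ∎

Second, the two propositions in Lemma 7 cannot be reduced to one, unless P = PSPACE.

**Proposition 13.** *Over a single proposition, TPC({∧,U,R}) is in P.*

*Proof.* If all traces are equal, use classical path checking. Otherwise two traces differ at some position $i<\kappa+\kappa^2$, and both literals fail there. A formula with main operator ∧, U, or R can hold at $i$ only if one of its arguments does. So all subformulas fail at $i$.

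The formula $\psi\,\mathsf U\,\varphi$ holds at $j$ iff $\varphi$ holds at $j$, or $\psi$ holds at $j$ and $\psi\,\mathsf U\,\varphi$ holds at $j+1$. The dual rule applies to R. These rules compute the values of all subformulas at $i-1,\dots,0$ in polynomial time. ∎

## 6 Conclusion

Path checking under synchronous team semantics falls into four cases, determined by the available operators. PSPACE-hardness arises from splitting on eventually constant traces, and also from long common periods without any splitting. Some questions remain.

1. Theorem 10 covers every set of at least four propositions, and Proposition 13 shows that a single proposition behaves differently unless P = PSPACE. What is the full classification for one, two, or three propositions?
2. What is the exact complexity of the 24 fragments in P?
3. How does the classification change when Boolean disjunction, dependence atoms, or contradictory negation are added?

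## References

1. K. Chatterjee and L. Doyen. Computation tree logic for synchronization properties. ICALP 2016. arXiv:1604.06384.
2. M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science* 47, 1986.
3. M. R. Clarkson and F. B. Schneider. Hyperproperties. *Journal of Computer Security* 18, 2010.
4. S. Demri and Ph. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. *Information and Computation* 174, 2002.
5. A. Krebs, A. Meier, J. Virtema, and M. Zimmermann. Team semantics for the specification and verification of hyperproperties. MFCS 2018. arXiv:1709.08510.
6. A. Krebs, A. Meier, J. Virtema, and M. Zimmermann. Synchronous team semantics for temporal logics. arXiv:2409.18667.
7. L. Kuhtz and B. Finkbeiner. LTL path checking is efficiently parallelizable. ICALP 2009.
8. M. Lück. On the complexity of linear temporal logic with team semantics. *Theoretical Computer Science*, 2020. arXiv:2004.12682.
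9. N. Markey and Ph. Schnoebelen. Model checking a path. CONCUR 2003.
10. D. Nguyen and I. Pak. Short Presburger arithmetic is hard. FOCS 2017. arXiv:1708.08179.
11. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. STOC 1973.
12. A. W. To. Unary finite automata vs. arithmetic progressions. *Information Processing Letters* 109, 2009. arXiv:0812.1291.
13. J. Virtema, J. Hofmann, B. Finkbeiner, J. Kontinen, and F. Yang. Linear-time temporal logic with team semantics: expressivity and complexity. FSTTCS 2021. arXiv:2010.03311.
14. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
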